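# Optimal Deterministic Algorithms for Online Budgeted Matching with General Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Budgeted Matching (OBM) with indivisible bids, a query may be given to a bidder only if the whole bid fits in the bidder's remaining budget. Yang, Li, Wierman and Ren (2024) analyzed a meta algorithm for this problem in terms of the maximum bid-to-budget ratio $\kappa$, and left the best discounting function open. We resolve this question for every $\kappa\in(0,1]$. With $k=\lfloor1/\kappa\rfloor$, a piecewise-linear discounting function achieves the competitive ratio
$$1-\frac{1}{(1+\kappa)^{k-1}(2-k\kappa)}$$
against the offline linear program, and no deterministic algorithm does better. As a by-product, we show that the optimal ratio under Fractional Last Matching (FLM) is $1-(k+1)\kappa/(1+\kappa)^{k+1}$. Finally, we turn to the integral offline optimum. We find the optimal deterministic ratio in closed form when $1/\kappa$ is an integer and when $\kappa\ge0.393$. For every $\kappa$, we construct algorithms that come arbitrarily close to it.

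## 1 Introduction

OBM models the assignment of ads to advertisers and of virtual machines to servers. Queries arrive one at a time, and each can be matched to one offline node, which pays its bid out of a fixed budget. Most of the literature relies on one of two assumptions.

- *Small bids.* The ratio $\kappa$ of bids to budgets tends to zero. The optimal competitive ratio is then $1-1/e$ [2, 3].
- *Fractional last match (FLM).* A bid that exceeds the remaining budget may be truncated. Greedy is then $1/2$-competitive for every $\kappa$.

Yang et al. [1] dropped both assumptions. Their algorithm MetaAd multiplies each bid by a function $\phi$ of the bidder's remaining budget, and their main theorem gives a competitive ratio for each suitably smooth $\phi$. They also showed that deterministic algorithms cannot exceed $1-\kappa$. A large gap remained. At $\kappa=1/3$, for example, their theorem gives at most $0.4$, while their upper bound is $2/3$.

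**Contributions.** We close this gap.

- We find the optimal deterministic ratio against the offline linear program (LP), the benchmark of the analysis in [1], for every $\kappa$ (Proposition 4.1 and Theorem 4.2). MetaAd attains it with an explicit $\phi$. For every $\kappa<1/2$, it is strictly larger than anything the main theorem of [1] can give (Proposition 4.3).
- We find the optimal deterministic ratio against the LP under FLM (Theorem 4.4). It exceeds $1/2$ for every $\kappa<1$.
- Against the integral optimum, we give closed-form bounds that differ by less than $\kappa^2$. They coincide when $1/\kappa$ is an integer and when $\kappa\geq(5-\sqrt7)/6$ (Theorem 5.1). Here we improve on [1] at every $\kappa\in(0,1)$ except $\kappa=1/2$, where its guarantee turns out to be optimal.
- For every $\kappa$ and every small $\varepsilon$, we give a finite linear program that determines the optimal ratio against the integral optimum to within $10\varepsilon$. Its solution yields an algorithm within $10\varepsilon$ of optimal (Theorem 5.2).

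## 2 Related Work

Kalyanasundaram and Pruhs [4] proved that $1-(1+1/b)^{-b}$ is the optimal deterministic ratio for online $b$-matching. Albers and Schubert [5] extended this to variable capacities and vertex weights. In these problems, all nonzero bids of a node are equal and divide its budget. For arbitrary bids, Buchbinder, Jain and Naor [3] obtained $(1-\kappa)(1-(1+\kappa)^{-1/\kappa})$ by a primal-dual analysis of the approach of Mehta et al. [2]. Under FLM with $\kappa=1/2$, the ratio $5/9$ is known. Huang, Zhang and Zhang [6] attribute it to [2] and prove it with a piecewise-linear function.

Without FLM, the closest work is [1]. The upper bound $1-\kappa$ also appears in Naor and Wajc [7]. Jalal, Vaze and Bhaskar [8] show that a greedy rule is $1/3$-competitive for $\kappa\le1/2$ in a more general model.

Randomized algorithms form a separate line of work. Without FLM, Ma, Simchi-Levi and Zhao [9] obtain ratio $1/4$ for unrestricted bids. With FLM, Huang, Patton, Yang and Zhao [10] obtain $0.530$, and Panigrahi and Zhang [11] show that $1-1/e$ is unattainable.

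We use several ideas from these papers. Our hard instances combine the phases of [4] with the tiny blocking bid of [1, 7]. Lemma 1 is the accounting behind online primal-dual and configuration-LP analyses [3, 6]. The geometric growth of our discounting function follows [3, 4, 5]. Approximation schemes for the competitive ratio were introduced, for scheduling, by Günther, Maurer, Megow and Wiese [12].

## 3 Problem Formulation

Each offline node $u\in\mathcal U$ has a budget $B_u>0$. Query $t$ reveals bids $w_{u,t}\in[0,\kappa B_u]$, where $\kappa\in(0,1]$ is known. Let $b_{u,t-1}$ be the remaining budget of $u$ at that moment. The bid *fits* if $w_{u,t}\le b_{u,t-1}$. The algorithm either skips the query or matches it to a node whose bid is positive and fits. It earns that bid, which is deducted from the node's budget. Under FLM the bid need not fit, and the reward is $\min\{w_{u,t},b_{u,t-1}\}$.

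We write $r_t$ for the reward in round $t$ and $P=\sum_tr_t$. The *load* of a node is the fraction of its budget that it has spent. The offline LP is
$$\max\sum_{u,t}w_{u,t}y_{u,t}\quad\text{s.t.}\quad\sum_tw_{u,t}y_{u,t}\le B_u\ \ \forall u,\qquad\sum_uy_{u,t}\le1\ \ \forall t,\qquad y\ge0.\tag{1}$$
Let $P^*_{\rm LP}$ be its value, and let $P^*_{\rm int}\le P^*_{\rm LP}$ be its value over integral $y$. The guarantees of [1] are proved against $P^*_{\rm LP}$, and its upper bound against $P^*_{\rm int}$. We therefore treat both benchmarks.

**Definition 1 (Optimal ratios).** $\eta_{\rm LP}(\kappa)$ is the supremum of all $\eta$ such that some deterministic online algorithm without FLM satisfies $P\ge\eta P^*_{\rm LP}$ on every instance. The ratio $\eta_{\rm int}(\kappa)$ is defined in the same way with $P^*_{\rm int}$. The ratio $\eta_{\rm FLM}(\kappa)$ is defined with FLM and $P^*_{\rm LP}$.

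All three are nonincreasing in $\kappa$, and $\eta_{\rm LP}\le\eta_{\rm int}$. Throughout, we set
$$k=\lfloor1/\kappa\rfloor,\qquad\rho=1-k\kappa\in[0,\kappa),\qquad K=(1+\kappa)^{k-1}.$$

## 4 An Optimal Discounting Function for OBM

### 4.1 An Upper Bound on the Competitive Ratio

**Proposition 4.1.** *For every $\kappa\in(0,1]$,*
$$\eta_{\rm LP}(\kappa)\le1-\frac1{K(1+\rho)}.$$
*If $1/\kappa$ is an integer, the same bound holds for $\eta_{\rm int}(\kappa)$.*

The proof is in Appendix A.1. The adversary works in phases, and only the nodes matched in one phase take part in the next. A phase with bid $w$ shrinks this set by a factor $1+w$. The bids are $\kappa$ in the first $k-1$ phases, then $\rho$, then an arbitrarily small amount. The nodes that pass all phases have load just above $1-\kappa$, so they must refuse a final batch of bids of size $\kappa$.

### 4.2 Algorithm Design

Let $F$ be the piecewise-linear interpolation of the points $(j\kappa,(1+\kappa)^j)$:
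$$F(x)=(1+\kappa)^j(1+x-j\kappa)\qquad\text{for }x\in[j\kappa,(j+1)\kappa],\quad j=0,1,2,\dots$$
Since $1-\kappa=(k-1)\kappa+\rho$, we have $F(1-\kappa)=K(1+\rho)$.

> **Algorithm 1** (parameter $M\ge1$). When query $t$ arrives:
> 1. Give each node $u$, with current load $x_u$, the score $s_{u,t}=w_{u,t}\,[1-F(x_u)/M]^+$.
> 2. If all scores are zero, skip the query. Otherwise match it to a node of highest score.

Without FLM we take $M=F(1-\kappa)$. A positive score then implies $x_u<1-\kappa$, so the bid fits. Algorithm 1 is thus MetaAd with the discounting function $\phi(z)=[1-F(1-z)/F(1-\kappa)]^+$.

### 4.3 Competitive Analysis

**Theorem 4.2.** *For every $\kappa\in(0,1]$, Algorithm 1 with $M=F(1-\kappa)$ is an optimal deterministic algorithm against the LP, and*
$$\eta_{\rm LP}(\kappa)=1-\frac1{(1+\kappa)^{k-1}(2-k\kappa)}.$$
*Moreover, suppose each node $u$ has its own known bound $\kappa_u$ and is scored with the corresponding $F$ and $M$. Then $P\ge\sum_u\eta_{\rm LP}(\kappa_u)\sum_tw_{u,t}y_{u,t}$ for every feasible solution $y$ of (1).*

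The second statement shows that one node with large bids does not weaken the guarantee for the others. The proof, in Appendix A.2, rests on two lemmas.

Call an algorithm a *scoring algorithm* if it computes scores $s_{u,t}\ge0$ and follows Step 2 of Algorithm 1. Without FLM, only bids that fit may have a positive score. The *surplus* of node $u$ is
$$A_u=\sum_{t\text{ matched to }u}(r_t-s_{u,t}).$$

**Lemma 1 (Condition for competitive ratio).** *Let $y$ be feasible for (1). If a scoring algorithm satisfies*
$$\sum_ty_{u,t}(\eta_uw_{u,t}-s_{u,t})\le A_u\qquad\text{for all }u,\tag{2}$$
*then $P\ge\sum_u\eta_u\sum_tw_{u,t}y_{u,t}$.*

**Lemma 2 (Growth of $F$).** *$F$ is increasing and convex, and $F(x+a)\le(1+a)F(x)$ for all $x\ge0$ and $a\in[0,\kappa]$.*

The analysis in [1] loses twice. It bounds the discretization error by derivatives of a smooth function, and it raises the dual variables of blocked nodes at the end. Lemma 2 avoids the first loss, because it holds with equality along the bids $\kappa,\dots,\kappa,\rho$ of the hard instance. The second loss disappears because a node's score reaches zero before any of its bids can fail to fit.

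### 4.4 Comparison with Known Ratios

**Proposition 4.3.** *For $\kappa\in(0,1)$ and every admissible discounting function, the ratio in [1, Theorem 4.2] is at most*
$$\bar\eta(\kappa)=\max\Big\{\frac{1-\kappa}{2-\kappa},\ 1-e^{-(1-\kappa)/(1+\kappa)}\Big\}.$$
*We have $\bar\eta(\kappa)\le\eta_{\rm LP}(\kappa)$, with strict inequality for $\kappa<1/2$. The ratio of [3] is strictly smaller than $\eta_{\rm LP}(\kappa)$ for every $\kappa\in(0,1)$.*

The proof is in Appendix A.3. As $\kappa\to0$, the optimal ratio is $1-\frac1e-\frac{3\kappa}{2e}+O(\kappa^2)$, whereas $\bar\eta(\kappa)=1-\frac1e-\frac{2\kappa}e+O(\kappa^2)$. The table gives rounded values. Its last two columns come from Theorems 5.1 and 4.4.

| $\kappa$ | Ratio of [3] | $\bar\eta$ (limit of [1]) | $\eta_{\rm LP}$ | $\eta_{\rm int}$ | $\eta_{\rm FLM}$ |
|---|---|---|---|---|---|
| 0.1 | 0.553 | 0.559 | **0.576** | **0.576** | **0.614** |
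| 0.2 | 0.478 | 0.487 | **0.518** | **0.518** | **0.598** |
| 0.3 | 0.408 | 0.416 | **0.462** | **0.467–0.471** | **0.580** |
| 1/3 | 0.385 | 0.400 | **0.438** | **0.438** | **0.578** |
| 0.4 | 0.341 | 0.375 | **0.405** | **0.429** | **0.563** |
| 2/3 | 0.178 | 0.250 | **0.250** | **0.333** | **0.520** |

### 4.5 Extension to OBM with FLM

Under FLM, only the parameter $M$ changes. The score still uses the full bid, even when the reward is truncated.

**Theorem 4.4.** *For every $\kappa\in(0,1]$, Algorithm 1 with $M=(1+\kappa)^{k+1}/((k+1)\kappa)$ is an optimal deterministic algorithm under FLM against the LP, and*
$$\eta_{\rm FLM}(\kappa)=1-\frac{(k+1)\kappa}{(1+\kappa)^{k+1}}.$$

The proof is in Appendix B. At $\kappa=1/b$ with $b$ an integer, this is the $b$-matching ratio of [4]. So arbitrary bids of at most $1/b$ of the budget are no harder than $b$-matching. For $\kappa\in(1/2,1)$, the ratio is $1-2\kappa/(1+\kappa)^2>1/2$.

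## 5 Competing with the Integral Optimum

We return to the setting without FLM. An integral solution gives each node at most $k$ bids that are larger than $1/(k+1)$ of its budget. When $\rho>0$, an algorithm can exploit this by continuing to accept bids past load $1-\kappa$. Let $\Gamma_j=(1+1/j)^{j-1}$, and define
$$\underline M=K\min\Big\{\frac1{k\kappa},\ 1+\frac k{k+1}-(k-1)\kappa\Big\},\qquad\overline M=\min\Big\{\Gamma_k+\frac\rho{k\kappa},\ \Gamma_{k+1}\Big\}.$$

> **Algorithm 2.** Run Algorithm 1 with the following scores. If the bid fits and $x_u\le k/(k+1)$, set $s_{u,t}=w_{u,t}\big(1-\min\{F(x_u),K\}/\underline M\big)$. Otherwise set $s_{u,t}=0$.

**Theorem 5.1.** *Algorithm 2 is $(1-1/\underline M)$-competitive against $P^*_{\rm int}$, and*
$$1-1/\underline M\le\eta_{\rm int}(\kappa)\le1-1/\overline M.$$
*These bounds differ by less than $\kappa^2$. If $1/\kappa$ is an integer, then $\eta_{\rm int}(\kappa)=\eta_{\rm LP}(\kappa)$. Otherwise $\eta_{\rm int}(\kappa)>\eta_{\rm LP}(\kappa)$. With $\kappa_0=(5-\sqrt7)/6\approx0.3924$,*
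$$\eta_{\rm int}(\kappa)=\begin{cases}(1-\kappa)/(1+\kappa),&\kappa_0\le\kappa\le1/2,\\1/3,&1/2\le\kappa\le2/3,\\1-\kappa,&2/3\le\kappa\le1.\end{cases}$$

In particular, the upper bound $1-\kappa$ of [1, 7] is tight exactly when $\kappa\ge2/3$. The proof is in Appendix C.1.

To handle the remaining values of $\kappa$, we let a node's score depend on the bids it has won. Fix $\varepsilon\le\kappa/2$ with $1/\varepsilon$ an integer. Let $W$ be the set of multiples of $\varepsilon^2$ in $[\varepsilon,\kappa]$.

- A *state* is a finite, possibly empty sequence $\sigma$ over $W$ whose sum $|\sigma|$ is at most $1-2\varepsilon$. We write $\tau\preceq\sigma$ if $\tau$ is a prefix of $\sigma$ or equals $\sigma$.
- A *move* is a pair $(\tau,w)$ of a state $\tau$ and a size $w\in W$. It is *legal* if the sequence $\tau w$ is a state.
- A *bundle for $\sigma$* is a multiset $C$ of moves $(\tau,w)$ with $\tau\preceq\sigma$ and with total size $|C|\le1$.

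Let $\lambda_\varepsilon$ be the largest $\eta\in[0,1]$ for which there are numbers $s(\tau,w)\ge0$, equal to zero on illegal moves, such that
$$\sum_{(\tau,w)\in C}\big(\eta w-s(\tau,w)\big)\le2\varepsilon+\sum_{\tau w\preceq\sigma}\big(w-s(\tau,w)\big)\tag{3}$$
for every state $\sigma$ and every bundle $C$ for $\sigma$. This is a linear program of size $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$, and it does not depend on the instance.

**Theorem 5.2.** *For every $\kappa\in(0,1]$,*
$$\lambda_\varepsilon-10\varepsilon\le\eta_{\rm int}(\kappa)\le\lambda_\varepsilon.$$
*A scoring algorithm that reads its scores from an optimal solution of (3) is $(\lambda_\varepsilon-10\varepsilon)$-competitive against $P^*_{\rm int}$.*

Constraint (3) is a discretized form of (2) for a single node. The main step is to turn a certificate of its infeasibility into a hard instance for *every* deterministic algorithm. The proof is in Appendix C.2.

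## 6 Conclusion

We determined the optimal deterministic competitive ratio of OBM against the LP for every $\kappa$, with and without FLM. Against the integral optimum without FLM, we gave closed forms for $\kappa\ge\kappa_0$ and for unit fractions, and an approximation scheme for all $\kappa$.

**Limitations and Future Directions.** We have no closed form for $\eta_{\rm int}(\kappa)$ when $\kappa<\kappa_0$ and $1/\kappa$ is not an integer. The program (3) is exponentially large in $1/\varepsilon$. Our algorithms must know $\kappa$. Randomized algorithms can beat our ratios when $\kappa$ is close to $1$ [9, 10], and we do not address their optimal ratio.

## References

[1] J. Yang, P. Li, A. Wierman, S. Ren. Online budgeted matching with general bids. NeurIPS 2024. arXiv:2411.04204.

[2] A. Mehta, A. Saberi, U. Vazirani, V. Vazirani. AdWords and generalized online matching. J. ACM 54(5), 2007.

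[3] N. Buchbinder, K. Jain, J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA 2007.

[4] B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online b-matching. Theor. Comput. Sci. 233, 2000.

[5] S. Albers, S. Schubert. Optimal algorithms for online b-matching with variable vertex capacities. APPROX/RANDOM 2021.

[6] Z. Huang, Q. Zhang, Y. Zhang. AdWords in a panorama. SIAM J. Comput. 53(3), 2024. arXiv:2009.04114.

[7] J. Naor, D. Wajc. Near-optimum online ad allocation for targeted advertising. arXiv:1409.8670.

[8] A. Jalal, R. Vaze, U. Bhaskar. Online budgeted repeated matching. arXiv:1512.00153.

[9] W. Ma, D. Simchi-Levi, J. Zhao. The competitive ratio of threshold policies for online unit-density knapsack problems. arXiv:1907.08735.

[10] Z. Huang, K. Patton, P. Yang, J. Zhao. Online correlated exponential clocks. arXiv:2611.11133.

[11] D. Panigrahi, I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136.

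[12] E. Günther, O. Maurer, N. Megow, A. Wiese. A new approach to online scheduling: approximating the optimal competitive ratio. arXiv:1204.0897.

## A Proofs of Results in Section 4

Every hard instance below has $N$ offline nodes with unit budgets. It is built adaptively against a fixed deterministic algorithm, so the resulting sequence is an ordinary instance on which that algorithm behaves as described. A query is *private* to a node if no other node has a positive bid on it.

When we verify (2) for a node $u$, we divide its bids, scores and surplus by $B_u$. We write $a_t$, $s_t$ and $A$ for the results.

### A.1 Proof of Proposition 4.1

A *$(w,q)$-phase* on a set of $n$ nodes runs as follows. The adversary repeatedly sends a query with bid $w$ from every node of the set that has not yet been matched in this phase, and bid $0$ from all other nodes. It stops as soon as the number $m$ of queries sent is at least $q$ times the number $r$ of nodes still unmatched. The matched nodes *survive*. The other $r$ nodes *retire* and never bid again.

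**Lemma 3.** *At most $\frac q{q+1}n+1$ nodes survive. Offline, every retired node can simultaneously receive $q$ units of the queries of the phase. This assignment is integral if $q$ is an integer.*

*Proof.* Assume $n\ge1$, and let $n'=n-r$. The phase had not stopped before its last query, so $m-1<q(r+1)$. Hence $n'\le m<q(n-n'+1)+1$, which gives the first claim. Every retired node bids on all $m\ge qr$ queries, which gives the rest. ∎

Now run $(w_j,1/w_j)$-phases for $j=1,\dots,J$, each on the survivors of the previous phase. Let $n_j$ be the number of survivors of phase $j$, and let $\Pi_j=\prod_{i\le j}(1+w_i)$. Lemma 3 gives $n_j\le N/\Pi_j+j$. Since $w_j/\Pi_j=1/\Pi_{j-1}-1/\Pi_j$, the algorithm earns
$$\sum_{j\le J}w_jn_j\le N(1-1/\Pi_J)+J^2.\tag{4}$$
The LP can fill the budget of every retired node.

Use $k-1$ phases with bid $\kappa$, one with bid $\rho$ (omitted if $\rho=0$), and one with bid $\varepsilon\le\kappa$, where $1/\varepsilon$ is an integer. Every final survivor has load $1-\kappa+\varepsilon$. Send it $\lceil1/\kappa\rceil$ private queries with bid $\kappa$. None of them fits, but the LP fills the node's budget with them. Thus $P^*_{\rm LP}=N$, while
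$$P\le N\Big(1-\frac1{K(1+\rho)(1+\varepsilon)}\Big)+(k+1)^2.$$
Let $N\to\infty$ and then $\varepsilon\to0$. If $1/\kappa$ is an integer, the offline solution just described is integral. ∎

### A.2 Proof of Theorem 4.2

*Proof of Lemma 1.* Let $\beta_t=\max_us_{u,t}$. This is the winning score, or zero if $t$ is skipped. Hence $P=\sum_uA_u+\sum_t\beta_t$. Also $\beta_t\ge\sum_uy_{u,t}s_{u,t}$. Sum (2) over $u$ to conclude. ∎

*Proof of Lemma 2.* $F$ is continuous, and its slopes $(1+\kappa)^j$ are positive and increasing. By definition, $F(x+\kappa)=(1+\kappa)F(x)$. Convexity gives
$$F(x+a)\le F(x)+\frac a\kappa\big(F(x+\kappa)-F(x)\big)=(1+a)F(x).\qquad∎$$

*Proof of the theorem.* Fix a node and let $\eta=1-1/M$. Let $0=x_0<\dots<x_n=x$ be its successive loads. Winning scores are positive, so Lemma 2 gives
$$A=\sum_{i=1}^n(x_i-x_{i-1})\frac{F(x_{i-1})}M\ge\sum_{i=1}^n\frac{F(x_i)-F(x_{i-1})}M=\frac{F(x)-1}M.\tag{5}$$
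Any query $t$ finds the node at some load $x'\le x$. Therefore
$$\eta a_t-s_t\le\eta a_t-a_t\Big(1-\frac{F(x')}M\Big)=a_t\frac{F(x')-1}M\le a_t\frac{F(x)-1}M.\tag{6}$$
Since $\sum_ty_{u,t}a_t\le1$, inequalities (5) and (6) imply (2).

This argument uses only the bound on the bids of the fixed node. Lemma 1 therefore gives the guarantee both for a common $\kappa$ and for individual $\kappa_u$. Finally, $M=K(1+\rho)=K(2-k\kappa)$, so Proposition 4.1 shows that the ratio is optimal. ∎

### A.3 Proof of Proposition 4.3

Let $\varphi(x)=1-\phi(1-x)$. The theorem of [1] assumes $\varphi^{(i)}>0$ for $1\le i\le n$, where $n\ge1$. Its ratio is the reciprocal of
$$1+\kappa^{n+1}R+g+\frac{\phi(\kappa)}{1-\kappa},$$
where $R\ge0$ and
$$g=\sup_{0<z\le1}\frac1z\Big(\varphi(z)-\int_0^z\varphi+\sum_{i=1}^n\kappa^i\big(\varphi^{(i-1)}(z)-\varphi^{(i-1)}(0)\big)\Big).$$
If $\varphi(0)>0$, then $g=\infty$, so assume $\varphi(0)=0$. Every term of the inner sum is nonnegative. Hence $g\ge0$ and $(1+\kappa)\varphi(z)\le gz+\int_0^z\varphi$. Grönwall's inequality gives $\varphi(z)\le g(e^{z/(1+\kappa)}-1)$.

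Put $E=e^{(1-\kappa)/(1+\kappa)}-1$. Then $\phi(\kappa)\ge[1-gE]^+$, so the reciprocal of the ratio is at least $1+g+[1-gE]^+/(1-\kappa)$. This expression is minimized at $g=0$ or at $g=1/E$. These two values give the two terms of $\bar\eta$.

Next, $F(1-\kappa)=\prod_i(1+w_i)$, where the $w_i\in(0,\kappa]$ sum to $1-\kappa$. Thus $F(1-\kappa)\ge2-\kappa$. The inequality is strict for $\kappa<1/2$, when there are at least two factors. Also $\ln(1+w_i)>w_i/(1+\kappa)$, so $F(1-\kappa)>e^{(1-\kappa)/(1+\kappa)}$. This proves the comparison with $\bar\eta$.

Finally, let $c=(1+\kappa)^{1/\kappa}$. The function $F$ interpolates the convex function $c^x$, so $F(x)\ge c^x$. By strict concavity of $1-c^{-x}$,
$$\eta_{\rm LP}(\kappa)\ge1-c^{-(1-\kappa)}>(1-\kappa)(1-1/c).\qquad∎$$

## B Proof of Theorem 4.4

*Guarantee.* The line $x\mapsto M(x+\kappa)/(1+\kappa)$ meets $F$ at $x=k\kappa$. Its slope is $(1+\kappa)^k/((k+1)\kappa)$. Since $1\le(k+1)\kappa\le1+\kappa$, this slope lies between the two one-sided slopes of $F$ at that point. By convexity,
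$$(1+\kappa)F(x)/M\ge x+\kappa\qquad\text{for all }x\ge0.\tag{7}$$
In particular $F(1)\ge M$, so an exhausted node has score zero.

Let $\eta=1-1/M$. If a node never wins a truncated bid, (5) and (6) apply unchanged. Otherwise, its last win occurs at some load $x$, earns $1-x$, and has score at most $\kappa(1-F(x)/M)$. Applying (5) to the earlier wins and then using (7), we get
$$A\ge\frac{F(x)-1}M+1-x-\kappa\Big(1-\frac{F(x)}M\Big)\ge1-\frac1M=\eta.$$
The left side of (2) is at most $\eta$, so (2) holds in this case too. Lemma 1 gives the guarantee.

*Upper bound.* Run $k$ successive $(\kappa,1/\kappa)$-phases. If $\rho>0$, run one more, in which each match earns only $\rho$. The final survivors are exhausted. Send each of them $\lceil1/\kappa\rceil$ private queries with bid $\kappa$. Then $P^*_{\rm LP}=N$. By (4) and Lemma 3,
$$\frac PN\le1-\frac1{(1+\kappa)^k}+\frac\rho{(1+\kappa)^{k+1}}+o(1)=1-\frac{(k+1)\kappa}{(1+\kappa)^{k+1}}+o(1)$$
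as $N\to\infty$. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Theorem 5.1

*Guarantee.* Write $M=\underline M$, $\eta=1-1/M$ and $\bar x=k/(k+1)$. We have $(k-1)\kappa\le1-\kappa<\bar x<k\kappa$. Hence
$$M=\min\{K/(k\kappa),\,F(\bar x)\}\ge K,$$
and all scores are nonnegative.

Let $G(x)=F(\min\{x,k\kappa\})$. This function is $K$-Lipschitz. Combining this with Lemma 2 gives
$$G(x+a)-G(x)\le a\min\{F(x),K\}\qquad\text{for }x\le\bar x,\ a\in[0,\kappa].$$
A node wins only at loads up to $\bar x$. Telescoping as in (5), a node with final load $x$ therefore has $MA\ge G(x)-1$.

Let $S$ be the set of queries given to this node by an integral optimum, so that $\sum_{t\in S}a_t\le1$. Put $\Sigma=M\sum_{t\in S}(\eta a_t-s_t)$. A query that fits and arrives at load $x'\le\bar x$ contributes $a_t(\min\{F(x'),K\}-1)$ to $\Sigma$. Any other query contributes $a_t(M-1)$. We show that $\Sigma\le G(x)-1$.

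1. If $x\le1-\kappa$, every bid fits, so $\Sigma\le F(x)-1=G(x)-1$.
2. If $x>\bar x$, then $\Sigma\le M-1\le F(\bar x)-1\le G(x)-1$.
3. If $1-\kappa<x\le\bar x$, every bid that does not fit exceeds $1/(k+1)$. So $S$ contains at most $k$ such bids, of total size $v\le k\kappa$. Since $K\le M$ and $k\kappa M\le K$,
$$\Sigma\le vM+(1-v)K-1\le k\kappa M+\rho K-1\le K(1+\rho)-1\le G(x)-1.$$

Thus (2) holds, and Lemma 1 gives the guarantee.

*Upper bound.* Monotonicity and Proposition 4.1 give
$$\eta_{\rm int}(\kappa)\le\eta_{\rm int}\big(1/(k+1)\big)\le1-1/\Gamma_{k+1}.$$
It remains to treat the first term of $\overline M$. If $\rho=0$, Proposition 4.1 already covers it.

Let $\rho>0$, and fix $\eta\in[0,1]$ and $\varepsilon\le\kappa$ with $1/\varepsilon$ an integer. Run $k-1$ successive $(\kappa,k)$-phases. With $n_0=N$, Lemma 3 gives $n_j\le N(k/(k+1))^j+j$. Each retired node earns $k\kappa$ offline. Treat each final survivor as follows.

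1. Send private bids $\rho$ until one is accepted or $\lfloor1/\rho\rfloor$ have been refused.
2. If one was accepted, send private bids $\varepsilon$ until one is accepted or $1/\varepsilon$ have been refused.
3. If one was accepted again, send $k$ private bids $\kappa$. None of them fits.

Consider the reward from these private queries. If the process ends in Step 1, the algorithm earns $0$ and the offline solution earns at least $1-\rho$. Otherwise the algorithm earns at most $\rho+\varepsilon$ and the offline solution earns $1$; in Step 3 it uses $k\kappa+\rho=1$. In all cases, the online reward minus $\eta$ times the offline reward is at most $\rho+\varepsilon-\eta$. Hence
$$\begin{aligned}P-\eta P^*_{\rm int}&\le\kappa\sum_{j=1}^{k-1}n_j-\eta k\kappa N+n_{k-1}\big((1-\eta)\rho+\varepsilon\big)\\&\le N\Big[(1-\eta)\Big(k\kappa+\frac\rho{\Gamma_k}\Big)-\frac{k\kappa}{\Gamma_k}+\varepsilon\Big]+O(k^2).\end{aligned}$$
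If $(1-\eta)\big(\Gamma_k+\rho/(k\kappa)\big)<1$, this is negative for small $\varepsilon$ and large $N$. The upper bound follows.

*Exact values.* If $\rho=0$, then $\underline M=\overline M=\Gamma_k=F(1-\kappa)$. If $\rho>0$, both $K/(1-\rho)$ and $F(\bar x)$ exceed $F(1-\kappa)$, so $\eta_{\rm int}>\eta_{\rm LP}$.

For $k=1$, we have $\underline M=\overline M=\min\{1/\kappa,3/2\}$. For $k=2$, the first terms of $\underline M$ and $\overline M$ both equal $(1+\kappa)/(2\kappa)$. This term attains the minimum in $\underline M$ exactly when $1/(2\kappa)\le5/3-\kappa$, that is, when $\kappa\ge\kappa_0$. This gives the stated formula.

*The gap.* The bounds coincide for $k=1$. For $k\ge2$, the lower bound is at least $\eta_{\rm LP}(\kappa)\ge\eta_{\rm LP}(1/k)=1-1/\Gamma_k$. So the gap is at most $1/\Gamma_k-1/\Gamma_{k+1}$. For $k=2$, this equals $5/48<1/9<\kappa^2$.

For $k\ge3$, let $f(z)=(z-1)\ln(1+1/z)$. The inequality $\ln(1+1/z)\le\frac12\big(\frac1z+\frac1{z+1}\big)$ gives $f'(z)\le\frac3{2z(z+1)}$. Integrating, $f(k+1)-f(k)\le\frac3{2k(k+2)}$. Also $\Gamma_k\ge\Gamma_3=16/9$, by monotonicity of $\eta_{\rm LP}$. Therefore
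$$\frac1{\Gamma_k}-\frac1{\Gamma_{k+1}}\le\frac{f(k+1)-f(k)}{\Gamma_k}\le\frac{27}{32k(k+2)}<\frac1{(k+1)^2}<\kappa^2.\qquad∎$$

### C.2 Proof of Theorem 5.2

Write $\lambda=\lambda_\varepsilon$.

**The algorithm.** Take a solution $s$ of (3) with $\eta=\lambda$. Replace each $s(\tau,w)$ by $\min\{\lambda w,\min_{\tau'\preceq\tau}s(\tau',w)\}$. The right sides of (3) do not decrease. Each new left side equals the old left side for some other bundle for the same state. So we may assume that $0\le s(\tau,w)\le\lambda w$, and that $s(\tau,w)$ does not increase when $\tau$ is extended.

Each node keeps a state $\sigma$, initially empty, and a buffer $z\in[0,\varepsilon)$, initially zero. It treats a normalized bid $a$ as follows.

- A *large* bid $a\ge\varepsilon$ is rounded down to $w\in W$ and receives the normalized score $s(\sigma,w)$. If it wins, $w$ is appended to $\sigma$.
- A *small* bid $a<\varepsilon$ receives the normalized score $(a/\varepsilon)s(\sigma,\varepsilon)$. If it wins, $a$ is added to $z$. If then $z\ge\varepsilon$, we subtract $\varepsilon$ from $z$ and append $\varepsilon$ to $\sigma$.

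The actual scores are these values multiplied by $B_u$. Only legal moves have positive scores, so $\sigma$ remains a state. It has at most $1/\varepsilon$ entries, so the load is at most $|\sigma|+z+\varepsilon^2/\varepsilon\le1$. Hence every bid with a positive score fits.

Let $\sigma$ now denote the final state, and put $\hat A=\sum_{\tau w\preceq\sigma}(w-s(\tau,w))$. We claim that
$$A\ge\hat A-\varepsilon.\tag{8}$$
A large win contributes at least as much to $A$ as to $\hat A$. For the small wins, lay them end to end as left-open intervals that cover $(0,v]$. On the interval of a bid won in state $\tau$, define $h=1-s(\tau,\varepsilon)/\varepsilon$. Then $h$ is nondecreasing with values in $[0,1]$. The small wins contribute $\int_0^vh$ to $A$. They contribute $\sum_{j=1}^{\lfloor v/\varepsilon\rfloor}\varepsilon h(j\varepsilon)\le\varepsilon+\int_0^vh$ to $\hat A$. This proves (8).

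Let $S$ be the node's queries in an integral optimum, and let $\ell=\sum_{t\in S}a_t$. If $\ell=0$, then (2) follows from $A\ge0$. Otherwise take $m=\lfloor1/\ell\rfloor$ copies of $S$, whose total size $m\ell$ lies in $(1/2,1]$. We turn them into a bundle for $\sigma$.

- Replace each large bid by the move that determined its score. There are at most $1/\varepsilon$ large bids, and each replacement lowers $\lambda a_t-s_t$ by at most $\varepsilon^2$.
- Replace the small bids, of total size $v'$, by $\lfloor v'/\varepsilon\rfloor$ copies of $(\sigma,\varepsilon)$. By monotonicity of $s$, their terms sum to at most $v'(\lambda-s(\sigma,\varepsilon)/\varepsilon)$. So this replacement loses at most $\varepsilon$.

Now (3) and (8) give
$$m\sum_{t\in S}(\lambda a_t-s_t)\le\hat A+4\varepsilon\le A+5\varepsilon.$$
Since $m\ell>1/2$, it follows that $m\sum_{t\in S}\big((\lambda-10\varepsilon)a_t-s_t\big)\le A$. As $A\ge0$ and $m\ge1$, condition (2) holds with $\eta_u=\lambda-10\varepsilon$. Lemma 1 gives the guarantee.

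**The upper bound.** The claim is trivial if $\lambda=1$. Otherwise fix $\eta\in(\lambda,1]$, so that (3) is infeasible. By Farkas' lemma, there is a probability distribution $\mu$ on pairs $(\sigma,C)$ of a state and a bundle for it, with two properties. Writing $p(\tau)=\Pr_\mu[\tau\preceq\sigma]$, they are
$$\mathbb E_\mu\big[2\varepsilon+|\sigma|-\eta|C|\big]<0\tag{9}$$
and
$$\mathbb E_\mu[\text{number of copies of }(\tau,w)\text{ in }C]\le p(\tau w)\quad\text{for every legal move }(\tau,w).\tag{10}$$
The distributions satisfying (10) form a rational polytope, so we may take $\mu$ to be rational. Choose an integer $R$ such that $1/(\varepsilon R)$ is smaller than the absolute value of the left side of (9). Let $N$ be $R^{1/\varepsilon}$ times a common denominator of the probabilities in $\mu$.

*Steps.* All nodes start *live*. Some will *die*, and dead nodes never bid again. A *step of size $w$ on a set $S$* selects one member of $S$ as follows.

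The adversary sends up to $\lfloor1/w\rfloor+1$ queries, on which exactly the live members of $S$ bid $w$. It stops if the algorithm matches one, and the matched node is then selected. If the algorithm matches none, an arbitrary member of $S$ is selected. If that member is live, it dies, and the last $\lfloor1/w\rfloor$ queries of the step are reserved for it in the offline solution. In every case, the first query of the step is *marked*.

*The instance.* First perform a step of size $2\varepsilon$ on each singleton $\{u\}$. Then call $\mathrm{Run}(\text{empty state},\mathcal U)$, defined as follows.

The procedure $\mathrm{Run}(\tau,S)$ receives a state $\tau$ of length $d$ and a set $S$ of $p(\tau)N/R^d$ nodes. The live members of $S$ have load exactly $2\varepsilon+|\tau|$. Put $n=N/R^{d+1}$.

1. For each illegal move $(\tau,w)$, send every live member of $S$ a batch of $1/\varepsilon$ private queries with bid $w$. None fits, since $2\varepsilon+|\tau|+w>1$.
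2. Perform rounds $r=1,\dots,R$. In round $r$, for each legal move $(\tau,w)$, perform $p(\tau w)n$ steps of size $w$ on $S$. After each step, transfer the selected node from $S$ to a set $S_{r,w}$.
3. Exactly $\Pr_\mu[\sigma=\tau]\,Rn$ nodes remain in $S$. Split them into equal sets $S_{1,0},\dots,S_{R,0}$. In each of these sets, and for each $C$, give the label $(\tau,C)$ to $\mu(\tau,C)n$ nodes.
4. Call $\mathrm{Run}(\tau w,S_{r,w})$ for every nonempty $S_{r,w}$.

By induction, this call gives the label $(\sigma,C)$ to exactly $\mu(\sigma,C)N/R^d$ nodes, for each $\sigma\succeq\tau$. The *$r$-th cohort* of the call is $S_{r,0}\cup\bigcup_wS_{r,w}$. It contains exactly $\mu(\sigma,C)n$ nodes with each such label.

Call a node *unlucky* if it belongs to the first cohort of some call. Calls at the same depth act on disjoint sets, and there are fewer than $1/\varepsilon$ depths. So at most $N/(\varepsilon R)$ nodes are unlucky.

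*The offline solution.* Dead nodes receive their reserved queries. We claim that every node that stays live and is not unlucky can simultaneously receive queries of total value $|C|$, where $(\sigma,C)$ is its label.

Illegal moves in $C$ are served by the node's private queries. Now consider a legal move $(\tau,w)$ and cohort $r\ge2$ of a call on $\tau$. By (10), the bundles in this cohort contain at most $p(\tau w)n$ copies of the move in total. Round $r-1$ of the same call has exactly that many marked queries of size $w$. Every member of the cohort that stays live bid $w$ on all of them. Different cohorts and different moves use different marked queries, and no marked query is reserved. This proves the claim.

*Accounting.* Consider a node with label $(\sigma,C)$. If it stays live, it earns $2\varepsilon+|\sigma|$ online. It earns $|C|$ offline unless it is unlucky. If it dies in a step of size $w$, it earns at most $2\varepsilon+|\sigma|-w$ online and at least $1-w\ge|C|-w$ offline.

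Since $\eta\le1$, each node's online reward minus $\eta$ times its offline reward is at most $2\varepsilon+|\sigma|-\eta|C|$, plus at most $1$ if the node is unlucky. Summing over all nodes,
$$P-\eta P^*_{\rm int}\le N\Big(\mathbb E_\mu\big[2\varepsilon+|\sigma|-\eta|C|\big]+\frac1{\varepsilon R}\Big)<0.$$
So no deterministic algorithm is $\eta$-competitive. Since $\eta\in(\lambda,1]$ was arbitrary, $\eta_{\rm int}(\kappa)\le\lambda$. ∎
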